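\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\NF}{NF}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact Semidefinite Programs for Bilevel Optimization]
{Exact Semidefinite Programs of Singly Exponential Size for Polynomial and Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every polynomial program with $p$ variables, $m$ constraints and degrees at most $d$ has an exact sum of squares relaxation of size $((m+1)d)^{O(p)}$. No constraint qualification, compactness or attainment of the infimum is assumed. The relaxation uses $p+1$ Jacobian equations that contain a formal parameter, and its degree in the decision variables is $O(p(m+1)d)$. From it we construct, for a bilevel polynomial program with $n$ upper and $p$ lower level variables, one semidefinite program of size $((m+1)d)^{O(p(n+p)^2)}$. If the bilevel program has a global minimizer, then the two optimal values agree and every optimal solution of the semidefinite program yields global minimizers. The lower level program may be nonconvex, its constraints may depend on the upper level variables, and its value function may be discontinuous. The data of both semidefinite programs are fixed polynomials in the input coefficients. The results concern exact solutions of these programs, which are numerically ill-posed.
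\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the {\it bilevel polynomial program} (BPP)
\begin{equation}\label{eq:P}
(P):\left\{
\begin{aligned}
F^*:=\inf_{x\in\re^n,\,y\in\re^p}&\ F(x,y)\\
\text{s.t.}\quad&\ G_i(x,y)\ge0,\ i=1,\dots,m_1,\\
&\ y\in S(x),
\end{aligned}\right.
\end{equation}
in which $S(x)$ consists of the global minimizers of $f(x,\cdot)$ over
\[
Z(x):=\{z\in\re^p\mid g_j(x,z)\ge0,\ j=1,\dots,m_2\}.
\]
All functions are real polynomials of degree at most $d$, where $d\ge2$. As in \cite{NWY}, we say that $(P)$ is {\it simple} if $Z(x)$ is the same for all $x$, and {\it general} otherwise.

We ask whether $(P)$ can be solved exactly by one semidefinite program (SDP) that is written down directly from the input. To make this precise, call a family of SDPs {\it uniform} if two conditions hold. Its format depends only on the numbers of variables and constraints and on $d$. Each of its entries is a fixed polynomial, with rational coefficients, in the coefficients of the input. Forming such an SDP involves no sign test, rank decision or root finding. The {\it size} of an SDP is the number of its scalar unknowns and equations.

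\subsection{Background}

Nie, Wang and Ye \cite{NWY} solve BPPs by combining three tools: multiplier free equations for the lower level Fritz John points (a Jacobian representation), an exchange method, and Lasserre's relaxations \cite{Las}. They prove convergence for simple BPPs, under boundedness and continuity assumptions, provided that the relaxations solve all subproblems globally. They also show that the method can return a wrong answer for a general BPP. Nie, Wang, Ye and Zhong \cite{NWYZ} treat general BPPs, assuming the KKT conditions and the existence of polynomial extensions of lower level solutions. Their convergence theorem is asymptotic and needs a continuous value function. Jeyakumar, Lasserre, Li and Pham \cite{JLLP} approximate the value function by polynomials, again with asymptotic convergence. The hardness of BPPs is studied in \cite{BLPV}.

Part of the difficulty is present with a single level. Under the archimedean condition, Lasserre's hierarchy is exact for generic problems, but not for all \cite{Nie14}. Adding optimality equations restores exactness in many cases \cite{NDS,DNP}. Nie's Jacobian relaxation \cite{Nie13} is exact if the constraints are nonsingular and the minimum is attained. This was extended to finitely many real singularities in \cite{GWZ}; see also \cite{AM}. Mai \cite{Mai1,Mai2} uses Fritz John conditions when the objective takes finitely many values on the singular locus. In \cite{Mai3} he treats attained minima on arbitrary varieties, after a symbolic decomposition of the variety. Such hypotheses and preprocessing are awkward for a lower level program, whose singularities change with $x$. A uniform certificate without hypotheses is given by the Krivine--Stengle Positivstellensatz. However, the best degree bound for it that we know of is a tower of five exponentials \cite{LPR}.

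\subsection{From BPP to SDP}

Our starting point is a deformation. We add to the objective a penalty term and a small multiple $t\sum_i v_i^{e+1}$ of a high even power of the variables. The critical points of the result form a finite set with a known monomial basis. This device comes from the critical point method of real algebraic geometry \cite{GV,Ren,BPR,JPT}. Hanzon and Jibetean \cite{HJ} used it in optimization, and Jibetean and Laurent \cite{JL} combined it with semidefinite programming for a fixed $t>0$, which gives approximations.

Here $t$ stays a formal variable inside the SDP. We ask for a sum of squares identity that holds modulo a power of $t$, and we allow poles at $t=0$. The main work is to show that such an identity exists with integer powers of $t$ and with poles of singly exponential order. This turns the condition $y\in S(x)$ into a semidefinite system whose coefficients are polynomials in $(x,y)$. A second set of Jacobian equations, for the upper level, then makes a moment relaxation of that system exact.

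\subsection{Contributions}

Let $m$ denote the total number of constraints. We prove the following.

\begin{itemize}
\item Every polynomial program in $p$ variables has a uniform sum of squares relaxation of size $((m+1)d)^{O(p)}$ that certifies precisely its valid lower bounds (Theorem~\ref{thm:single}). The feasible set may be singular, unbounded or empty, and the infimum need not be attained. Only $p+1$ equations are added. Without the formal parameter, no Jacobian representation that depends continuously on the data is always exact (Proposition~\ref{prop:no}).

\item Every BPP has a uniform SDP of size $((m+1)d)^{O(p(n+p)^2)}$ with the following property. If $(P)$ has a global minimizer, then the SDP has optimal value $F^*$, and each of its optimal solutions gives global minimizers of $(P)$ by flat truncation (Theorem~\ref{thm:bilevel}). Nothing else is assumed.

\item If $(P)$ is only known to be feasible, then $F^*$ is still given by a uniform SDP with the same size bound (Corollary~\ref{cor:value}).
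\end{itemize}

These SDPs are far too large and too degenerate for floating point solvers. We also claim no gain in running time over quantifier elimination. Both points are discussed in Section~\ref{sc:con}. Before that, Section~\ref{sc:pre} collects the tools, Section~\ref{sc:single} treats one level, and Section~\ref{sc:bi} treats two.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
For $v=(v_1,\dots,v_r)$, we write $\re[v]_k$ for the space of polynomials of degree at most $k$. Many polynomials below have coefficients in $\re[t,t^{-1}]$. Their degree refers to $v$ alone, unless we say total degree. Such a polynomial has {\it range} $\delta$ if all its exponents of $t$ lie in $[-\delta,\delta]$. We write $w\equiv w'\pmod{t^M}$ if $w-w'$ involves only powers $t^i$ with $i\ge M$. ``For small $t$'' means for all $t$ in some interval $(0,t_0)$. For odd $e$, put
\[
\Theta_e(v):=\frac{1}{e+1}\sum_i v_i^{e+1}.
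\]
The space of real symmetric $\nu\times\nu$ matrices is $\mc S^\nu$, with $\langle A,X\rangle=\tr(AX)$.

\subsection{Monic systems}

Let $\Bbbk$ be an integral domain, let $e_1,\dots,e_r$ be positive integers, and let $D=e_1\cdots e_r$. The {\it weight} of $v^\beta$ is $\sum_i\beta_i/e_i$. A tuple $\psi\in\Bbbk[v]^r$ is {\it monic of type} $(e_1,\dots,e_r)$ if each $\psi_i-v_i^{e_i}$ involves only monomials of weight less than one. If all $e_i$ equal $e$, we speak of type $e$. We need three standard facts.

\begin{itemize}
\item[(M1)] The leading monomials $v_i^{e_i}$ are pairwise coprime, so $\psi$ is a Gr\"obner basis. Thus $\Bbbk[v]/(\psi)$ is free of rank $D$, with basis $\{v^\beta\mid\beta_i<e_i\}$. We write $\NF(w)$ for the normal form of $w$, and $M_w$ for the matrix of multiplication by $w$.

\item[(M2)] Division by $\psi$ can be done in rounds. In one round, a factor $v_i^{e_i}$ of each nonbasic monomial is replaced by $v_i^{e_i}-\psi_i$. So each round multiplies a coefficient by at most one coefficient of $\psi$. A polynomial of weight at most $\kappa$ needs at most $\kappa D$ rounds. For type $e$, a polynomial $w$ of degree at most $k$ needs at most $k$ rounds, and we get $w=\NF(w)+\sum_i\phi_i\psi_i$ with $\deg\phi_i\le k-e$.

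\item[(M3)] If $\zeta$ is a zero of $\psi$ over a field, then $w(\zeta)$ is an eigenvalue of $M_w$, since evaluation at $\zeta$ is a left eigenvector. Forming $M_w$ commutes with specializing the coefficients.
\end{itemize}

\subsection{Critical points in open sets}

All Jacobian equations in this paper that involve an objective come from the next lemma.

\begin{lemma}\label{lem:crit}
Let $F,P\in\re[u]$, and let $e$ be odd with $e\ge\max\{\deg F,\,2\deg P+3\}$. For $\mu,\rho>0$ and a new variable $s$, put
\[
\Phi(u,s):=F(u)+\rho\,(sP(u)-1)^2+\mu\,\Theta_e(u,s).
\]
Then $\mu^{-1}\nabla\Phi$ is monic of type $e$. Let $\Omega$ be an open set such that $P=0$ on $\partial\Omega$ and $F\ge-C$ on $\Omega$. Suppose that $u^0\in\Omega$, $P(u^0)\ne0$ and
\[
\Phi_0:=F(u^0)+\mu\,\Theta_e\big(u^0,1/P(u^0)\big)<\rho-C.
\]
Then $\Phi$ has a critical point $(u,s)$ with $u\in\Omega$ and $F(u)+\mu\,\Theta_e(u,s)\le\Phi_0$.
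\end{lemma}

\begin{proof}
The first claim follows by comparing degrees. On $\overline\Omega\times\re$ we have $\Phi\ge-C+\mu\Theta_e$, so $\Phi$ attains its minimum there. This minimum is at most $\Phi(u^0,1/P(u^0))=\Phi_0$. On $\partial\Omega\times\re$ we have $\Phi\ge\rho-C>\Phi_0$. Hence a minimizer lies in the open set $\Omega\times\re$ and is a critical point.
\end{proof}

\subsection{An explicit exponent}

The next two statements are effective \L ojasiewicz inequalities of a known kind; compare \cite{Sol,JPT}. We prove them in the form in which they are used. For $r,\delta\ge1$, put
\[
\mathfrak a(r,\delta):=(2\delta+3)^{2r+4}.
\]

\begin{lemma}\label{lem:gap}
Let $P\in\re[t,\eta,u_1,\dots,u_r]$ have total degree at most $\delta$. For $t>0$, let $\Omega_t\subseteq(0,\infty)\times\re^r$ be open. Whenever $\Omega_t\neq\emptyset$, assume that $P(t,\cdot)$ is a nonzero polynomial that vanishes on $\partial\Omega_t$. If
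\[
\eta(t):=\inf\{\eta\mid(\eta,u)\in\Omega_t\}>0\quad\text{for all }t>0,
\]
then $\eta(t)>t^{\mathfrak a(r,\delta)}$ for small $t$.
\end{lemma}

\begin{proof}
Let $e=2\delta+3$ and $a=\mathfrak a(r,\delta)$. Consider
\[
\Phi=\eta+\rho(sP-1)^2+\rho^{-1}\Theta_e(\eta,u,s).
\]
The system $\rho\nabla\Phi$ in the $r+2$ variables $(\eta,u,s)$ is monic of type $e$ over $\re[t,\rho]$. Its coefficients have degree at most $2\delta$ in $t$. By (M2), the polynomial $\chi(t,\rho,T):=\det(TI-M_\eta)$ satisfies
\[
\deg_t\chi\le 2\delta\cdot(r+2)e\cdot e^{r+2}<a .
\]
Let $\chi_0(t,T)\ne0$ be the coefficient of the highest power of $\rho$ in $\chi$.

Fix $t$ with $\Omega_t\ne\emptyset$. The points at which $P\ne0$ are dense in $\Omega_t$. So Lemma~\ref{lem:crit}, with $C=0$, gives $\rho_i\to\infty$ and critical points whose first coordinates $\eta_i$ tend to $\eta(t)$. By (M3), $\chi(t,\rho_i,\eta_i)=0$. Dividing by the highest power of $\rho_i$, we get $\chi_0(t,\eta(t))=0$ in the limit.

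Write $\chi_0=T^j\big(c(t)+T\chi_1(t,T)\big)$ with $c\ne0$. Since $\deg c<a$, the second factor has no zero with $0<T\le t^a$ when $t$ is small. Therefore $\eta(t)>t^a$.
\end{proof}

\begin{cor}\label{cor:loj}
Let $h,g_1,\dots,g_m\in\re[z_1,\dots,z_p]_d$ and $a=\mathfrak a(p,(m+1)d+4)$. If $h\ge0$ on $\{g_1\ge0,\dots,g_m\ge0\}$, then for small $t$ and all $z\in\re^p$,
\[
t\|z\|^2\le1,\quad g_j(z)+t^a\ge0\ \ (j=1,\dots,m)\quad\Longrightarrow\quad h(z)+t>0 .
\]
\end{cor}

\begin{proof}
Let $\Omega_t$ be the set of $(\eta,z)$ at which all of
\[
\eta,\quad 2-t\|z\|^2,\quad -2h-t,\quad g_1+\eta,\ \dots,\ g_m+\eta
\]
are positive, and let $P$ be their product. If $\eta(t)=0$, then compactness gives a point with all $g_j\ge0$ and $h\le-t/2$, which is impossible. By Lemma~\ref{lem:gap}, $\eta(t)>t^a$ for small $t$. A point $z$ violating the implication would have $(\eta,z)\in\Omega_t$ for every $\eta>t^a$, a contradiction.
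\end{proof}

\section{Polynomial programs with arbitrary constraints}\label{sc:single}

This section concerns the problem
\begin{equation}\label{eq:pop}
f_{\min}:=\inf_{z\in Z}f(z),\qquad Z:=\{z\in\re^p\mid g_1(z)\ge0,\dots,g_m(z)\ge0\},
\end{equation}
where $f,g_j\in\re[z]_d$. The values $f_{\min}=\pm\infty$ are allowed.

\subsection{A semidefinite relaxation}

Let $a$ be as in Corollary~\ref{cor:loj}, let $e:=2(m+1)d+7$, and let $v:=(z,s)$, a vector of $r:=p+1$ variables. Define the deformed constraints
\[
c_0:=1-t\|z\|^2,\qquad c_j:=1+t^{-a}g_j\quad(j=1,\dots,m),
\]
and the {\it deformed Jacobian equations} $\psi=0$, where
\begin{equation}\label{eq:psi}
\psi:=t^{-1}\nabla_v\Big(f+t^{-d}\,(s\,c_0c_1\cdots c_m-1)^2+t\,\Theta_e(v)\Big).
\end{equation}
The tuple $\psi$ is monic of type $e$ and has range $\delta:=2(m+1)a$. Put
\begin{equation}\label{eq:kN}
k:=re,\qquad N:=\delta e^{6r+5},\qquad \mc T:=\{1,\,t,\,c_0,\,tc_0,\dots,c_m,\,tc_m\}.
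\end{equation}
Let $\mc C$ be the set of polynomials $h$ that admit a congruence
\begin{equation}\label{eq:cert}
h\equiv\sum_{c\in\mc T}c\,\sigma_c+\sum_{i=1}^r\phi_i\psi_i\pmod{t^{3k+1}}.
\end{equation}
Here each $\sigma_c$ is a sum of squares of polynomials of degree at most $k$ and range $N$, and each $\phi_i$ has degree at most $2k$ and range $N$. Our relaxation of \eqref{eq:pop} is
\begin{equation}\label{eq:sos}
\sup\ \gamma\quad\text{s.t.}\quad f-\gamma+t\in\mc C .
\end{equation}

We make two comments on \eqref{eq:sos}.
\begin{itemize}
\item[A)] Represent each $\sigma_c$ by a Gram matrix, and compare the coefficients of $t^iv^\beta$ for $i\le3k$. Then \eqref{eq:sos} becomes a uniform SDP. Its entries are affine in the coefficients of $f$, and have total degree at most $2m+1$ in all input coefficients.
\item[B)] There are $\binom{r+3k}{r}\le(9e+3)^r$ monomials in $v$ of degree at most $3k$, and $N=((m+1)d)^{O(p)}$. So the size of the SDP is $((m+1)d)^{O(p)}$.
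\end{itemize}

\subsection{Why a parameter is needed}

One might hope to get exactness from ordinary equations in $z$, chosen more cleverly than those of \cite{Nie13,NWY}. This is impossible if they depend continuously on the data.

\begin{prop}\label{prop:no}
Let $p=4$. Suppose that $\psi_1,\dots,\psi_L$ are polynomials in $z$ of bounded degree, whose coefficients are continuous functions of $(f,g_1,g_2)\in(\re[z]_6)^3$. Suppose also that, whenever \eqref{eq:pop} has a minimizer, some minimizer is a common zero of the $\psi_i$. Then for
\[
f=z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2,\qquad g_1=1-\|z\|^2,\qquad g_2=-z_4^2,
\]
Lasserre's relaxation with the added equations $\psi_i=0$ is exact at no order.
\end{prop}

\begin{proof}
Take $w$ in the unit ball with $w_4=0$. If $g_2$ is replaced by $g_2-\varepsilon\|z-w\|^2$ with $\varepsilon>0$, then $w$ is the only feasible point, so the corresponding $\psi_i$ vanish at $w$. Let $\varepsilon\to0$. It follows that the $\psi_i$ of the given problem vanish at every such $w$, hence on the hyperplane $z_4=0$. Setting $z_4=0$ in a certificate now gives a certificate of the same order for the Motzkin form $f$ on the unit ball of $\re^3$, with no added equations. Both problems have minimum zero, and the hierarchy for the second one is known not to converge finitely; see \cite[\S1]{Nie14}.
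\end{proof}

\subsection{Exactness}

Positive polynomials on a finite variety have sum of squares certificates built from idempotents \cite{Par,Lau}. We need such certificates over the field $\re((t))$, which is not real closed, and we need to control their poles. In the next proposition, the data need not be those of \eqref{eq:psi}.

\begin{prop}\label{prop:poles}
Let $\psi$ be monic of type $e\ge3$ in $r$ variables over $\re[t,t^{-1}]$, and let $h,c_0,\dots,c_m$ have degree at most $e$. Define $k,N,\mc T$ by \eqref{eq:kN}, where $\delta$ is such that $\psi$, $h$ and the elements of $\mc T$ have range $\delta$. Suppose that, for small $t$, we have $h>0$ at every real zero of $\psi$ at which all $c_j\ge0$. Then $h$ admits a congruence \eqref{eq:cert}.
\end{prop}

\begin{proof}
Let $K=\re((t))$, $A=K[v]/(\psi)$ and $D=e^r$. Let $\overline K$ be the field of complex Puiseux series, and let $\ord$ be the order in $t$. Let $\mc W$ consist of the $v_i$, the elements of $\mc T\cup\{h\}$, and the products of two such elements, with either sign. By (M2), for $w\in\mc W$ the entries of $M_w$ have range
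\[
\lambda:=(r+3)e\delta .
\]

{\it Step 1: orders of eigenvalues.} Let $M$ be a $D'\times D'$ matrix whose entries have range $\lambda$. The entries of $t^\lambda M$ are polynomials of degree at most $2\lambda$, so its eigenvalues have nonnegative order. Up to sign, the product of its nonzero eigenvalues is a nonzero coefficient of the characteristic polynomial, of degree at most $2D'\lambda$. Hence every nonzero eigenvalue of $M$ has order in $[-\lambda,2D'\lambda]$. We apply this to $M_w$ and to $M_{v_i}\otimes I-I\otimes M_{v_i}$. For zeros $\zeta,\zeta'\in\overline K^{\,r}$ of $\psi$ and $w\in\mc W$, it gives
\begin{equation}\label{eq:orders}
-\lambda\le\ord w(\zeta)\le2D\lambda,\qquad \ord(\zeta_i-\zeta_i')\le2D^2\lambda,
\end{equation}
whenever these quantities are nonzero.

{\it Step 2: inverse square roots.} For $b\in A\otimes_K\overline K$, let $\pi(b)\ge0$ be the largest pole order among the entries of $M_b$. Then
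\[
\pi(bb')\le\pi(b)+\pi(b'),\qquad \pi(b+b')\le\max\{\pi(b),\pi(b')\}.
\]
The coefficients of $\NF(b)$ form a column of $M_b$, so their orders are at least $-\pi(b)$.

The algebra $A\otimes_K\overline K$ is a product of local algebras $A_\zeta$, one for each zero $\zeta$. In each of them the $D$th power of the maximal ideal vanishes. Fix $\zeta$. For every other zero $\zeta'$ choose $i$ with $\zeta_i\ne\zeta'_i$, and let $\ell$ be the product of the factors $(v_i-\zeta_i')/(\zeta_i-\zeta_i')$. The identity element of $A_\zeta$ is then
\[
\varepsilon_\zeta=1-(1-\ell^D)^D .
\]
By \eqref{eq:orders}, $\pi(\ell)\le3D^3\lambda$, and so $\pi(\varepsilon_\zeta)\le3D^5\lambda$. Let $w\in\mc W$ with $w(\zeta)\ne0$. As $A_\zeta$ is local, the equation $wb^2=\varepsilon_\zeta$ has exactly two solutions in $A_\zeta$, namely
\[
b=\pm\,w(\zeta)^{-1/2}\sum_{i=0}^{D-1}\binom{-1/2}{i}\Big(\frac{w}{w(\zeta)}-1\Big)^i\varepsilon_\zeta .
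\]
They satisfy
\[
\pi(b)\le D\lambda+3D^2\lambda+3D^5\lambda\le B:=4D^5\lambda .
\]

Now let $A'$ be a local factor of $A$ itself, with identity $\varepsilon$ and residue field $E$. Suppose that the residue of $w\in\mc W$ is a nonzero square in $E$. By Hensel's lemma, there is $b_w\in A'$ with $wb_w^2=\varepsilon$. Over $\overline K$, the element $b_w$ is a sum of solutions of the above form. Hence $\pi(b_w)\le B$.

{\it Step 3: a certificate on each local factor.} We claim that one of the following holds in $E$:
\begin{itemize}
\item[(a)] $ch$ is a nonzero square for some $c\in\mc T$;
\item[(b)] $-cc'$ is a nonzero square for some $c,c'\in\mc T$.
\end{itemize}
Being a finite extension of $\re((t))$, the field $E$ is isomorphic to $\mathbb C((\varpi))$ or to $\re((\varpi))$. In the first case, (b) holds with $c=c'=1$. In the second case, $E$ has exactly two orderings, and a nonzero element is a square if and only if it is positive in both. Let $\Sigma\subseteq\{+,-\}^2$ be the set of sign vectors of the nonzero residues of elements of $\mc T$. It contains $(+,+)$. If it contains two opposite vectors, then (b) holds.

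Otherwise we may number the orderings so that $\Sigma\subseteq\{(+,+),(+,-)\}$. In the first ordering, $t$ is a positive infinitesimal and all $c_j$ are nonnegative. By Tarski's transfer principle, the hypothesis on $h$ applies to the residue of $v$ in the real closure of $E$. So $h$ is positive in the first ordering. If $\Sigma=\{(+,+)\}$, the same argument applies to the second ordering. In both cases the sign vector of $h$ belongs to $\Sigma$, which gives (a).

In case (a) we have $h\varepsilon=c\,(h\,b_{ch})^2$. In case (b), the identity $4hc=(h+c)^2-(h-c)^2$ gives
\[
h\varepsilon=c\Big(\frac{h+c}{2}\,b_{c^2}\Big)^2+c'\Big(\frac{h-c}{2}\,b_{-cc'}\Big)^2 .
\]
Each squared element has $\pi\le B+\lambda\le2B$.

{\it Step 4: division and truncation.} Sum these identities over the local factors of $A$, and replace the squared elements by their normal forms. We get sums of squares $\sigma_c\in K[v]$ such that $h-\sum_cc\,\sigma_c$ lies in the ideal $(\psi)$. The squared polynomials have degree at most $k$, and their coefficients have order at least $-2B$. By (M2),
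\[
h-\sum_{c\in\mc T}c\,\sigma_c=\sum_i\phi_i\psi_i,
\]
where $\deg\phi_i\le2k$ and the coefficients of $\phi_i$ have order at least $-4B-(3k+1)\delta\ge-5B$. Note that
\[
N\ge24(r+3)e^{5r+1}\delta=6B .
\]
Delete all powers $t^i$ with $i>N$ from the squared polynomials and from the $\phi_i$. This changes the identity only by terms of order greater than $N-2B-\delta\ge3k+1$. What remains is \eqref{eq:cert}.
\end{proof}

\begin{theorem}\label{thm:single}
For all $f,g_1,\dots,g_m\in\re[z]_d$ and all $\gamma\in\re$,
\[
f-\gamma+t\in\mc C\quad\Longleftrightarrow\quad\gamma\le f_{\min}.
\]
Thus \eqref{eq:sos} is a uniform SDP of size $((m+1)d)^{O(p)}$ whose optimal value is $f_{\min}$. This value is attained in \eqref{eq:sos} whenever it is finite.
\end{theorem}

\begin{proof}
Suppose that $\gamma\le f_{\min}$. By Corollary~\ref{cor:loj}, for small $t$ the polynomial $f-\gamma+t$ is positive wherever all $c_j\ge0$. Proposition~\ref{prop:poles} shows that it belongs to $\mc C$.

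Conversely, suppose that $f-\gamma+t\in\mc C$, and let $z^0\in Z$. We apply Lemma~\ref{lem:crit} with
\[
\Omega=\{c_0>0,\dots,c_m>0\},\quad P=c_0\cdots c_m,\quad\mu=t,\quad\rho=t^{-d}.
\]
On $\Omega$ we have $|f|=O(t^{-d/2})$. For small $t$ we also have $z^0\in\Omega$ and $P(z^0)\ge1/2$. So the lemma gives a real zero $v_t=(z_t,s_t)$ of $\psi$ with all $c_j(z_t)>0$ and
\begin{equation}\label{eq:vt}
f(z_t)+t\,\Theta_e(v_t)\le f(z^0)+O(t).
\end{equation}
In particular $\Theta_e(v_t)=O(t^{-1-d/2})$, and hence $\|v_t\|=O(1/t)$. The two sides of \eqref{eq:cert} differ by a polynomial of degree at most $3k$ that is divisible by $t^{3k+1}$. At $v_t$ this difference is $O(t)$, while the right side is nonnegative. Therefore $\gamma\le f(z_t)+O(t)\le f(z^0)+O(t)$. Letting $t\to0$, we get $\gamma\le f(z^0)$.
\end{proof}

\section{General bilevel polynomial programs}\label{sc:bi}

We return to $(P)$. Let $m=m_1+m_2$, let $\Gamma$ be the feasible set of $(P)$, and put
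\[
\xi(x,y):=(G_1,\dots,G_{m_1},g_1,\dots,g_{m_2})(x,y),\qquad H(x,y,z):=f(x,z)-f(x,y).
\]
A pair $(x,y)$ lies in $\Gamma$ exactly when $\xi(x,y)\ge0$ and $H(x,y,\cdot)\ge0$ on $Z(x)$.

\subsection{Replacing the lower level program}

We say that symmetric polynomial matrices $A_1,\dots,A_l$ of order $\nu$ {\it describe} the set
\begin{equation}\label{eq:K}
\mc K=\{v\mid \exists X\in\mc S^\nu:\ X\succeq0,\ X_{11}=1,\ \langle A_i(v),X\rangle=0\ (i=1,\dots,l)\}.
\end{equation}
Every semidefinite system whose coefficients are polynomials in $v$ can be put in this form. Place its matrix unknowns and slack variables on the diagonal of $X$, write free unknowns as differences of diagonal entries, and multiply constant terms by $X_{11}$.

\begin{cor}\label{cor:lmi}
For every BPP, the set $\Gamma$ is described by matrices $A_i(x,y)$ of degree at most $d':=(2m_2+1)d$, with $\nu,l\le((m+1)d)^{O(p)}$. Their coefficients are fixed polynomials in the input coefficients.
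\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:single} to $f(x,\cdot)$ and the $g_j(x,\cdot)$, with $\gamma=f(x,y)$, and add the inequalities $\xi(x,y)\ge0$. Since the SDP \eqref{eq:sos} is uniform, one system serves all $(x,y)$. The bounds follow from comments A) and B).
\end{proof}

For fixed $p$, this is an exact single level reformulation of polynomial size. It plays the role that duality or the KKT conditions play for a regular convex lower level program.

\subsection{A moment relaxation}

Consider in general the minimization of a polynomial $F$ over a set $\mc K\subseteq\re^r$ as in \eqref{eq:K}, where $F$ and the $A_i$ have degree at most $d'$. Let $\psi$ be any monic system of type $e$ and range $\delta$ in $v$. In this section we put
\[
D:=e^r,\qquad k:=3D+d',\qquad N:=(2k+1)\delta .
\]
The unknowns are a linear map $\bL:\re[v]_{2k}\to\mc S^\nu$ and linear functionals $L_1,\dots,L_N$ on $\re[v]_{2k}$. Write
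\[
L_0:=\tr\bL,\qquad \Lambda_t:=L_0+tL_1+\dots+t^NL_N,
\]
and extend $\Lambda_t$ linearly over $\re[t,t^{-1}]$. We consider the SDP
\begin{equation}\label{eq:mom}
\left\{
\begin{aligned}
\inf\ \ &\bL(F)_{11}\\
\text{s.t.}\ \ &\big[\bL(v^{\alpha+\beta})\big]_{|\alpha|,|\beta|\le k}\succeq0,\qquad \bL(1)_{11}=1,\\
&\textstyle\sum_{j,j'}\bL\big(v^\beta(A_i)_{jj'}\big)_{jj'}=0&&(|\beta|\le D,\ i\le l),\\
&\Lambda_t(v^\beta\psi_i)\equiv0\pmod{t^{2k\delta+1}}&&(|\beta|\le2k-e,\ i\le r).
\end{aligned}\right.
\end{equation}

Let $\mc M_j:=[L_0(v^{\alpha+\beta})]_{|\alpha|,|\beta|\le j}$. We use the flat extension theorem of Curto and Fialkow \cite{CF,Lau05}: if $\mc M_j\succeq0$ and $\rank\mc M_j=\rank\mc M_{j-1}$, then on $\re[v]_{2j}$ the functional $L_0$ is given by a positive measure with $\rank\mc M_j$ atoms. Following \cite{Nie13b}, we call this rank condition {\it flat truncation}.

\begin{prop}\label{prop:mom}
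\begin{itemize}
\item[(i)] For every feasible point of \eqref{eq:mom}, flat truncation holds for some $j$ with $2D+d'<j\le k$. If $v^1,\dots,v^\rho$ are the atoms, then there are $X_i\succeq0$ such that
\begin{equation}\label{eq:atoms}
\bL(q)=\sum_{i=1}^{\rho}q(v^i)X_i\qquad\text{for all }q\in\re[v]_j .
\end{equation}
The weights $(X_i)_{11}$ sum to one, and every atom of positive weight lies in $\mc K$.
\item[(ii)] Suppose that $v^*\in\mc K$ is a limit of real zeros of $\psi(t_i,\cdot)$ for some sequence $t_i\to0^+$. Then \eqref{eq:mom} has a feasible point with objective value $F(v^*)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $q$ be a monomial of degree at most $2k$. By (M2), $q-\NF(q)=\sum_i\phi_i\psi_i$, where each $\phi_i$ has degree at most $2k-e$ and range $2k\delta$. So the last constraint of \eqref{eq:mom} gives $\Lambda_t(\NF q)=L_0(q)+O(t)$. Consequently,
\[
\mc M_k=\lim_{t\to0}\big[\Lambda_t(\NF v^{\alpha+\beta})\big]_{|\alpha|,|\beta|\le k}.
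\]
For each $t\ne0$, the matrix on the right represents a bilinear form that factors through the $D$-dimensional space $\re[v]/(\psi(t,\cdot))$. Hence $\rank\mc M_k\le D$. Moreover $\mc M_k\succeq0$ and $L_0(1)\ge1$. The $D+1$ ranks of $\mc M_{2D+d'},\dots,\mc M_k$ are nondecreasing and lie in $\{1,\dots,D\}$, so two consecutive ones agree. This gives $j$ and $\rho\le D$ atoms.

If $q\in\re[v]_j$ vanishes at the atoms, then $\tr\bL(q^2)=0$. Since
\[
\begin{bmatrix}\bL(1)&\bL(q)\\ \bL(q)&\bL(q^2)\end{bmatrix}\succeq0,
\]
we get $\bL(q)=0$. Choose $\ell_i$ of degree less than $D$ that equals one at $v^i$ and zero at the other atoms, and put $X_i:=\bL(\ell_i^2)\succeq0$. For any $q\in\re[v]_j$, the polynomial $q-\sum_iq(v^i)\ell_i^2$ has degree at most $j$ and vanishes at the atoms. This proves \eqref{eq:atoms}.

Taking $q=1$ shows that the weights sum to one. By linearity, the constraints that involve $A_1,\dots,A_l$ hold with $\ell_i$ in place of $v^\beta$. By \eqref{eq:atoms}, they say that $X_i$ is orthogonal to $A_1(v^i),\dots,A_l(v^i)$. If $(X_i)_{11}>0$, then $X_i/(X_i)_{11}$ shows that $v^i\in\mc K$.

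(ii) Choose $X^*$ for $v^*$ as in \eqref{eq:K}, and put $\bL(q):=q(v^*)X^*$. Only the last constraint needs an argument. Write the equations $L(t^\delta v^\beta\psi_i)=0$ for a functional $L$ on $\re[v]_{2k}$ as $C(t)L=0$. The matrix $C(t)$ is polynomial, so it has a Smith form $C=U\Delta V$, with $U,V$ invertible over $\re[t]$ and $\Delta$ diagonal. For small $t$, the equation $C(t)L=0$ means that a fixed set of coordinates of $V(t)L$ vanishes.

Evaluation at a zero of $\psi(t_i,\cdot)$ solves this equation for $t=t_i$. In the limit, the same coordinates of $V(0)L_0$ vanish, because $L_0$ is a multiple of evaluation at $v^*$. Thus $V(t)^{-1}V(0)L_0$ is a solution for all $t$, and it equals $L_0$ at $t=0$. Let $\Lambda_t$ be its Taylor polynomial of degree $N$. Then $\Lambda_t(v^\beta\psi_i)\equiv0$ modulo $t^{N+1-\delta}=t^{2k\delta+1}$.
\end{proof}

\begin{remark}\label{rem:single}
Suppose that \eqref{eq:pop} has a minimizer $z^0$. Then $f(z_t)>f_{\min}-t$ in \eqref{eq:vt}, by Corollary~\ref{cor:loj}. So the points $v_t$ stay bounded, and their limits give minimizers. Proposition~\ref{prop:mom}, with $\mc K=Z\times\re$ and with $\psi$ from \eqref{eq:psi}, therefore gives an exact moment relaxation from which minimizers can be extracted. Its size is $((m+1)d)^{O(p^2)}$, and $t$ enters only its linear equations. In particular, it solves every subproblem of the exchange method in \cite{NWY} that has a minimizer.
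\end{remark}

\subsection{Jacobian equations for the upper level}

It remains to find a monic system whose real zeros approach a global minimizer of $(P)$. A first obstacle is that $\Gamma$ need not be closed.

\begin{exm}
Let $F=y^2$ and $0\le x\le1$, and let the lower level program minimize $z$ subject to $xz=0$ and $z^2\le1$. Then $S(0)=\{-1\}$, while $S(x)=\{0\}$ for $x\neq0$. The global minimizers are the pairs $(x,0)$ with $0<x\le1$. Among them, a term $t\Theta_e(x,y)$ favors those near $(0,0)$, which is infeasible.
\end{exm}

We remove this obstacle with one more upper level variable $x_0$. Effective \L ojasiewicz inequalities are used for a similar purpose in \cite{SS}. Let $a:=\mathfrak a(p,(m_2+1)d+4)$, and write $u=(x_0,x,y)$ and $w=(z,\tau)\in\re^{p+1}$. Let $q_1,\dots,q_{m_2+3}$ be the polynomials
\[
\tau,\qquad1-\tau(x_0^2+\|z\|^2),\qquad-H(x,y,z)-\tau,\qquad g_j(x,z)+\tau^a\quad(j=1,\dots,m_2).
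\]
Define
\[
\mc O(u):=\{w\mid q_j(u,w)>0\text{ for all }j\},\qquad
\widetilde\Gamma:=\{u\mid\xi(x,y)\ge0,\ \mc O(u)=\emptyset\}.
\]

\begin{lemma}\label{lem:lift}
The projection of $\widetilde\Gamma$ to the coordinates $(x,y)$ is $\Gamma$.
\end{lemma}

\begin{proof}
If $H(x,y,z)<0$ for some $z\in Z(x)$, then $(z,\tau)\in\mc O(u)$ for small $\tau$, whatever $x_0$ is. So the projection lies in $\Gamma$. Conversely, let $(x,y)\in\Gamma$. The implication in Corollary~\ref{cor:loj}, for $H(x,y,\cdot)$ and the $g_j(x,\cdot)$, holds on some interval $(0,t_0)$. Take $x_0^2=1/t_0$. A point of $\mc O(u)$ would have $0<\tau<t_0$ and would violate that implication.
\end{proof}

Next we construct a polynomial that detects the boundary of a relaxation of $\widetilde\Gamma$. Let $Q:=\prod_jq_j$. It has degree at most $d_1:=(m_2+1)d+2$ in each of $z$ and $u$, and degree at most $m_2a+3$ in $\tau$. Put
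\[
e':=2d_1+1,\qquad e'':=2m_2a+7,\qquad\Theta'(w):=\Theta_{e'}(z)+\Theta_{e''}(\tau),
\]
and let $\Psi:=\omega Q-\Theta'$, where $\omega$ is a new parameter. The system $-\nabla_w\Psi$ is monic of type $(e',\dots,e',e'')$ in $w$ over $\re[\omega,u]$. Its quotient has rank $D':=(e')^pe''$. With respect to this system, define
\begin{equation}\label{eq:R}
R(\omega,u):=\det(I-M_\Psi).
\end{equation}
The product of $\Psi$ with a basis monomial has weight at most $p+3$. The coefficients of $\Psi$ have degree at most $d_1+1$ in $(\omega,u)$. By (M2), the total degree of $R$ is at most
\[
d_R:=(d_1+1)(p+4)(D')^2 .
\]
For the analysis only, we also use the function
\[
W(\omega,u):=\max_{w\in\re^{p+1}}\Big(\omega\prod_j\max\{q_j(u,w),0\}-\Theta'(w)\Big),\qquad\omega>0 .
\]
As $w\to\infty$, we have $Q=o(\Theta')$ locally uniformly in $u$. So the maximum exists and $W$ is continuous.

\begin{lemma}\label{lem:W}
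\begin{itemize}
\item[(i)] $R(0,u)=1$ for all $u$, and $W(\omega,u)=0$ for $u\in\widetilde\Gamma$.
\item[(ii)] If $W(\omega,u)=1$, then $R(\omega,u)=0$.
\item[(iii)] Let $u^i\to u$ and $\eta_i\to0^+$. If $\xi_j(u^i)+\eta_i>0$ and $W(1/\eta_i,u^i)<1$ for all $i,j$, then $u\in\widetilde\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\omega=0$, the ideal is generated by $z_1^{e'},\dots,z_p^{e'},\tau^{e''}$ and contains $\Psi$. So $M_\Psi=0$. If $\mc O(u)=\emptyset$, then $W=\max(-\Theta')=0$.

(ii) At a maximizer $w$ the product is positive, so $w$ lies in the open set $\mc O(u)$. On this set, the maximized function equals $\Psi$. Thus $w$ is a critical point of $\Psi$ with value one, and (M3) applies.

(iii) Clearly $\xi(u)\ge0$. If there were a point $w\in\mc O(u)$, then for large $i$ we would have $W(1/\eta_i,u^i)\ge Q(u^i,w)/\eta_i-\Theta'(w)$, which tends to infinity.
\end{proof}

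We can now write the upper level equations. Put
\[
b:=\mathfrak a\big(n+p+1,\ 2d_R+(m+1)d+4\big),\qquad e:=2d_R+2(m+1)d+7,
\]
\[
P(t,u):=(1-t\|u\|^2)\,R(t^{-b},u)\prod_{j=1}^m\big(1+t^{-b}\xi_j\big).
\]
In the $r=n+p+2$ variables $v=(u,s)$, define
\begin{equation}\label{eq:upper}
\psi:=t^{-1}\nabla_v\Big(F+t^{-d}(sP-1)^2+t\,\Theta_e(v)\Big).
\end{equation}
This system is monic of type $e$ and has range $\delta:=2b(d_R+m+1)$.

\begin{prop}\label{prop:zeros}
Suppose that $F^*$ is finite. Then there are $t_i\to0^+$ and real zeros $v^i$ of $\psi(t_i,\cdot)$ with $F(v^i)\to F^*$. If $F^*$ is attained, the $v^i$ can be chosen to converge to a point whose $(x,y)$-part is a global minimizer of $(P)$.
\end{prop}

\begin{proof}
Consider the open sets
\[
\Omega(t,\eta):=\{u\mid t\|u\|^2<1,\ \ \xi_j(u)+\eta>0\ (j=1,\dots,m),\ \ W(1/\eta,u)<1\}.
\]
We first show that, for small $t$,
\begin{equation}\label{eq:lower}
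F\ge F^*-t\quad\text{on }\Omega(t,t^b).
\end{equation}
Let $\Omega_t$ be the open set of all $(\eta,u)$ with $\eta>0$, $u\in\Omega(t,\eta)$ and $F(u)<F^*-t$. By Lemma~\ref{lem:W}(ii), the polynomial
\[
\eta^{d_R+1}R(1/\eta,u)\,(1-t\|u\|^2)\,(F^*-t-F)\prod_j(\xi_j+\eta)
\]
vanishes on $\partial\Omega_t$. By Lemma~\ref{lem:W}(i), it is nonzero in $(\eta,u)$ whenever $\Omega_t\ne\emptyset$. Its total degree is at most $2d_R+(m+1)d+4$. Suppose that the infimum of $\eta$ over $\Omega_t$ were zero. Then compactness and Lemma~\ref{lem:W}(iii) would give a point of $\widetilde\Gamma$ with $F\le F^*-t$, contrary to Lemma~\ref{lem:lift}. So Lemma~\ref{lem:gap} applies, and this infimum exceeds $t^b$ for small $t$. This proves \eqref{eq:lower}.

Now fix $u^0\in\widetilde\Gamma$. For small $t$ it lies in $\Omega(t,t^b)$, and $P(t,\cdot)$ vanishes on the boundary of this set. The polynomial $R(\cdot,u^0)$ has constant term one. So it is identically one, or its absolute value tends to infinity with $\omega$. In both cases $|P(t,u^0)|\ge1/2$ for small $t$. On $\Omega(t,t^b)$ we have $|F|=O(t^{-d/2})$. Lemma~\ref{lem:crit} therefore gives, for small $t$, a real zero $v_t=(u_t,s_t)$ of $\psi$ with $u_t\in\Omega(t,t^b)$ and
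\[
F(u_t)+t\,\Theta_e(v_t)\le F(u^0)+O(t).
\]
By Lemma~\ref{lem:lift}, $F(u^0)$ can be taken arbitrarily close to $F^*$. Together with \eqref{eq:lower}, this proves the first claim.

If $F^*$ is attained, choose $u^0$ with $F(u^0)=F^*$. Then \eqref-free estimate $F(u_t)\ge F^*-t$ gives $\Theta_e(v_t)=O(1)$. Take a convergent sequence $v_{t_i}$ with $t_i\to0^+$. The $u$-part of its limit lies in $\widetilde\Gamma$ by Lemma~\ref{lem:W}(iii), and its objective value is $F^*$.
\end{proof}

\subsection{The algorithm and its exactness}

The three constructions combine as follows.

\begin{alg}\label{alg}
(One semidefinite program for a BPP.)

\smallskip
\noindent{\bf Input:} The coefficients of $F$, $f$, the $G_i$ and the $g_j$.

\smallskip
\noindent{\bf Output:} A value and a finite set $\mc X^*$ of pairs $(x,y)$.

\begin{itemize}
\item[{\it Step 1}] Form the matrices $A_i$ of Corollary~\ref{cor:lmi}. Regard them as functions of $v=(x_0,x,y,s)$, so that they describe $\mc K=\re\times\Gamma\times\re$.
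\item[{\it Step 2}] Form the determinant \eqref{eq:R} and the equations \eqref{eq:upper}.
\item[{\it Step 3}] Solve the SDP \eqref{eq:mom} and return its optimal value.
\item[{\it Step 4}] If it has an optimal solution, extract the atoms in \eqref{eq:atoms}, and let $\mc X^*$ consist of the $(x,y)$-parts of those of positive weight. Otherwise let $\mc X^*=\emptyset$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:bilevel}
For every bilevel polynomial program $(P)$, the SDP in Algorithm~\ref{alg} is uniform and has size $((m+1)d)^{O(p(n+p)^2)}$. It has the following properties.
\begin{itemize}
\item[(i)] Its optimal value is at least $F^*$. It is infeasible if $(P)$ is infeasible.
\item[(ii)] If $(P)$ has a global minimizer, then the optimal value of the SDP equals $F^*$ and is attained. For every optimal solution, $\mc X^*$ is nonempty and consists of global minimizers of $(P)$.
\end{itemize}
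\end{theorem}

\begin{proof}
All exponents and degree bounds above depend only on $n,p,m_1,m_2,d$. The entries of the SDP arise from the input by ring operations, differentiation, division by a monic system, and one determinant. So the SDP is uniform.

The numbers $a,D',d_R,e,\nu,l$ are at most $((m+1)d)^{O(p)}$. Hence $b,\delta,D,k,N$ are at most $((m+1)d)^{O(p(n+p))}$. Since $\dim\re[v]_{2k}\le(2k+1)^{n+p+2}$, the size bound follows.

By Proposition~\ref{prop:mom}(i), the objective value of any feasible point of the SDP is a convex combination of values of $F$ at points of $\Gamma$. This proves (i). If $F^*$ is attained, Propositions~\ref{prop:zeros} and \ref{prop:mom}(ii) give a feasible point with value $F^*$. For any optimal solution the convex combination then equals $F^*$, so each atom of positive weight gives a global minimizer.
\end{proof}

If $F^*$ is not attained, the SDP of Theorem~\ref{thm:bilevel} can have a larger value. The infimum is then recovered with Ramana's theorem of the alternative \cite{Ram}. It states that for every semidefinite system there is a second one such that exactly one of the two is feasible. The second system has polynomially larger size, and its coefficients are fixed rational affine functions of those of the first.

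\begin{cor}\label{cor:value}
There is a uniform SDP of size $((m+1)d)^{O(p(n+p)^2)}$ whose optimal value is $-F^*$ for every feasible $(P)$, whether or not $F^*$ is attained or finite.
\end{cor}

\begin{proof}
For $\gamma\in\re$, add to $(P)$ a variable $x_{n+1}$ and the upper level constraint $(\gamma-F)x_{n+1}^2\ge1$, and replace the objective by zero. The new BPP is feasible if and only if $\gamma>F^*$, and in that case it has a minimizer. By Theorem~\ref{thm:bilevel}, its SDP is feasible if and only if $\gamma>F^*$. The entries of that SDP have degree at most two in $\gamma$. So Ramana's alternative system describes the set $\mc K=\{\gamma\in\re\mid\gamma\le F^*\}$.

Let $\chi(t,\gamma):=\det(\gamma I-M_F)$, where $M_F$ refers to the system \eqref{eq:upper} of the original problem. It is monic of type $D$ in the single variable $\gamma$, and it has range $(r+1)e\delta D$ by (M2). Form \eqref{eq:mom} for this $\mc K$, the system $\chi$ and the objective $-\gamma$. The result is uniform and satisfies the size bound. By Proposition~\ref{prop:mom}(i), its value is at least $-F^*$, and it is infeasible if $F^*=-\infty$. If $F^*$ is finite, then $F^*$ is a limit of real zeros of $\chi$, by Proposition~\ref{prop:zeros} and (M3). Proposition~\ref{prop:mom}(ii) completes the proof.
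\end{proof}

\section{Conclusions and discussions}\label{sc:con}

With one formal parameter, Jacobian equations make semidefinite relaxations exact for all polynomial programs. Used at both levels, they give one SDP that solves any bilevel polynomial program that has a solution. We close by relating this to three other approaches and by stating its limits.

\subsection{Comparison with exchange methods}

The methods of \cite{NWY,NWYZ} solve a sequence of moderately sized problems and work well on many instances. Theorem~\ref{thm:bilevel} needs no iteration and none of their regularity assumptions. It is not a practical replacement for them, and we report no experiments.

Apart from its size, the SDP \eqref{eq:sos} is ill-posed. Let $f_{\min}$ be finite and $\gamma>f_{\min}$. For every $\varepsilon>0$, the series $\varepsilon-(\gamma-f_{\min})t$ is a square in $\re[[t]]$, and therefore $f-\gamma+t+\varepsilon t^{-1}\in\mc C$. So an arbitrarily small residual can make a false bound look certified. The bilevel SDP contains these certificates. Some instability is unavoidable in a uniform exact formulation, because $f_{\min}$ is a discontinuous function of the coefficients. Ours, however, is present even for regular problems.

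\subsection{Comparison with quantifier elimination}

Symbolic algorithms \cite{Ren,BPR} already compute $f_{\min}$ and $F^*$ in singly exponential time, and our deformations are borrowed from them. Those algorithms branch on signs, isolate roots and take limits. The point of our results is that an explicit sum of squares or moment relaxation does all of this implicitly, with one formula for all inputs. This is what allows the relaxation of the lower level to serve as a constraint at the upper level.

\subsection{Comparison with other certificates of nonnegativity}

By Scheiderer's theorem \cite{Sch}, cones of nonnegative polynomials in general have no semidefinite representation with constant coefficients. Theorem~\ref{thm:single} shows that they have one of singly exponential size if the coefficients may depend affinely on the polynomial being tested. The Positivstellensatz with the bounds of \cite{LPR} gives only a tower of exponentials for such a representation.

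Our theorem does not improve the degree bounds for the Positivstellensatz itself. The congruence \eqref{eq:cert} is not an identity on $Z$, and its validity as a certificate rests on the critical points from Lemma~\ref{lem:crit}. Whether it can be converted into such an identity at singly exponential cost is left open.

\end{document}
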